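# Off-Policy Actor-Critic with an Inexact Critic: Last-Iterate Guarantees and a Sharp Threshold at Discount One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for Off-PAC, the off-policy actor-critic algorithm of Degris, White and Sutton, assumes $\lambda=0$, independent samples and a projection. It does not say how good the learned policy is. We analyze the unprojected algorithm on a single trajectory, for every $\lambda\in[0,1]$. For a tabular Gibbs actor, we prove that the asymptotic loss of the last iterate is almost surely at most a constant times the bias of the critic, and is zero once that bias is small relative to the action gap. Consequently, for $\lambda$ close enough to one, Off-PAC attains the optimal value with any linearly independent critic features and no separation of timescales. We also determine how the constant behaves in the worst case over critics. With two actions, the constant of approximate policy iteration suffices. For a discount $\bar\gamma<1/2$ and any number of actions, the best constant is $2/(1-2\bar\gamma)$. With four actions and $\bar\gamma\ge1/2$, it must grow with the number of states, exponentially so when $\bar\gamma>1/2$.

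---

An off-policy actor-critic method improves one policy using data generated by another. Its critic is usually a function approximator, so the critic's error need not vanish with more data. A convergence theory for such a method should say what this lasting error does to the policy.

Degris, White and Sutton (2012) introduced Off-PAC. Their Theorem 3 states that, for $\lambda=0$, the actor approaches the zeros of its mean update and the critic approaches the corresponding TD solution. They assume i.i.d. samples, a projected actor and two timescales, and they expect the result to extend to $\lambda>0$. Their errata restrict the theory to tabular policies. Beyond that class, the update can lead to poor policies even with exact values (Imani et al., 2018). Methods that are convergent for general policies use a different actor (Maei, 2018; Zhang et al., 2020).

For the tabular Gibbs actor, global optimality is known with exact values and expected updates (Agarwal et al., 2021; Laroche & Tachet des Combes, 2021). It is also known with a tabular one-step critic and a decaying regularizer (Zhang et al., 2022). Finite-time results exist for natural-gradient and policy-iteration actors (Chen et al., 2022; Hamza & Chen, 2026). On-policy, Konda and Tsitsiklis (2003) obtain approximate stationarity by taking $\lambda$ near one. Gradient-TD methods with unbounded off-policy traces have been analyzed for a fixed target policy (Yu, 2017; Mahadevan et al., 2026). None of these results bounds the loss of the last iterate of Off-PAC when its critic stays inexact.

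Our main contribution is such a bound (Theorem 1). It holds for every $\lambda$ and for any bounded, slowly changing critic. It plays the role that the bound $2\gamma\epsilon/(1-\gamma)^2$ plays for approximate policy iteration (Bertsekas & Tsitsiklis, 1996, Proposition 6.2).

Our second contribution is a lower bound (Theorem 2). The policy-iteration bound holds for this actor with two actions, but fails with four. A bound independent of the size of the problem exists exactly when the discount is below $1/2$.

Our third contribution applies Theorem 1 to the complete algorithm with its GTD($\lambda$) critic (Theorem 3). This removes the restrictions to $\lambda=0$, i.i.d. data and projected weights. It also gives exact optimality with features that cannot represent the value function.

## 1. Notation and Problem Setting

We consider a Markov decision process (MDP) with finite state set $\mathcal S$, finite action set $\mathcal A$, transition probabilities $P(s'|s,a)$ and expected rewards $\mathcal R(s,a,s')$. Rewards are bounded and, given the transition, independent of the past. The discount is a function $\gamma:\mathcal S\to[0,\bar\gamma]$ with $\bar\gamma<1$. We write $\gamma_t=\gamma(s_t)$ and $\Gamma=\operatorname{diag}(\gamma)$.

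The data are one trajectory of a behavior policy with $b(a|s)\ge b_{\min}>0$. Its state chain is irreducible, with stationary distribution $d$. Let $D=\operatorname{diag}(d)$ and $d_{\min}=\min_s d(s)$. The history up to and including $r_t$ and $s_t$ is $\mathcal F_t$.

A policy $\pi$ has transition matrix $P_\pi$, reward vector $r_\pi$, values $V^\pi=(I-P_\pi\Gamma)^{-1}r_\pi$ and action values $Q^\pi$. The optimal values are $V^*$ and $Q^*$. Let $\operatorname{gap}(s,a)=V^*(s)-Q^*(s,a)$, and let $\Delta_{\min}$ be the smallest positive gap ($\infty$ if there is none). We measure a sequence of policies by its *asymptotic loss*
$$L=\limsup_{t\to\infty}\|V^*-V^{\pi_t}\|_\infty .$$
This also bounds the asymptotic loss in the objective $\sum_s d(s)V^\pi(s)$ of Degris et al.

A deterministic step-size sequence $\omega_t>0$ is *admissible* if it is nonincreasing, $\sum_t\omega_t=\infty$, and for some $p>1$,
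$$\sum_t\omega_t^p<\infty\qquad\text{and}\qquad(\lambda\bar\gamma)^p\,b_{\min}^{1-p}<1. \tag{1}$$
The second inequality holds for all $p$ near one, so $1/(t+1)$ is admissible for every $\lambda$. When $\lambda=0$, it holds for all $p$. For conditions of the first kind in stochastic approximation, see Nguyen et al. (2026).

## 2. The Off-PAC Algorithm

We recall the critic and the actor, and then state how errors in the first pass to the second. The policy at time $t$ is $\pi_t=\pi_{u_t}$, and the value estimate is $\hat V_t$. Both updates use
$$\rho_t=\frac{\pi_t(a_t|s_t)}{b(a_t|s_t)},\qquad \delta_t=r_{t+1}+\gamma_{t+1}\hat V_t(s_{t+1})-\hat V_t(s_t).$$
All traces start at zero.

### 2.1 The Critic: Policy Evaluation

Let $X$ have rows $x_s^\top$, and write $x_t=x_{s_t}$. The GTD($\lambda$) critic (Maei, 2011) sets $\hat V_t=Xv_t$, where
$$\begin{aligned}
e^v_t&=\rho_t(x_t+\lambda\gamma_te^v_{t-1}),\\
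v_{t+1}&=v_t+\alpha_t\big[\delta_te^v_t-(1-\lambda)\gamma_{t+1}(w_t^\top e^v_t)x_{t+1}\big],\\
w_{t+1}&=w_t+\eta\alpha_t\big[\delta_te^v_t-(w_t^\top x_t)x_t\big].
\end{aligned}\tag{2}$$
The pseudocode of Degris et al. has $x_t$ in the correction term. We use $x_{t+1}$, as in Maei's algorithm and in the matrix that their proof analyzes.

Define
$$K_\pi=(1-\lambda)(I-\lambda P_\pi\Gamma)^{-1}P_\pi\Gamma,\qquad A_\pi=X^\top D(I-K_\pi)X,\qquad C=X^\top DX.$$
The TD solution is $v_\pi=A_\pi^{-1}X^\top D(I-\lambda P_\pi\Gamma)^{-1}r_\pi$.

### 2.2 The Actor: Updates with Eligibility Traces

With $\psi_t=\nabla_u\log\pi_{u_t}(a_t|s_t)$, the actor is
$$e^u_t=\rho_t(\psi_t+\lambda\gamma_te^u_{t-1}),\qquad u_{t+1}=u_t+\beta_t\delta_te^u_t. \tag{3}$$
It is a *tabular Gibbs actor* if $\pi_u(a|s)=e^{u(s,a)}/\sum_{a'}e^{u(s,a')}$.

### 2.3 Off-policy Error-propagation Theorems

In this subsection a critic is any sequence of $\mathcal F_t$-measurable vectors $\hat V_t$. It is *regular* on a sample path if it is bounded and $\hat V_{t+1}-\hat V_t\to0$. Its *bias* is
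$$\epsilon_\lambda=\frac{\bar\gamma(1-\lambda)}{1-\lambda\bar\gamma}\,\limsup_{t\to\infty}\|\hat V_t-V^{\pi_t}\|_\infty .$$

**Theorem 1 (Error Propagation).** *Let $\lambda\in[0,1]$. Run the tabular Gibbs actor (3) from any initial weights, with admissible $\beta_t$ and any critic. Almost surely on the event that the critic is regular,*
$$L\le\Lambda\,\epsilon_\lambda ,$$
*for each of the following constants that applies:*

*(a) $\Lambda=\dfrac{2}{1-2\bar\gamma}$, if $\bar\gamma<1/2$;*

*(b) $\Lambda=\dfrac{2}{(1-\bar\gamma)^2}$, if $|\mathcal A|=2$;*

*(c) $\Lambda=\dfrac{38\,|\mathcal S|^{3/2}\,|\mathcal A|^{|\mathcal S|+1}}{\sqrt{d_{\min}(1-\bar\gamma)^5}}$, in every case.*

*Moreover, $L=0$ whenever $(2+\bar\gamma\Lambda)\epsilon_\lambda<\Delta_{\min}$.*

(Proof in Appendix A.2.)

The optimal policy need not be unique. The next theorem shows that the pole in (a) and the exponential in (c) both belong to the algorithm.

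**Theorem 2 (Error Amplification).** *Let $\lambda=0$, $\bar\gamma\in(0,1)$, $k\ge1$ and $\zeta>0$. There is an MDP with four actions, $10k+3$ states, a uniform behavior policy and $d_{\min}\ge|\mathcal S|^{-2}$, together with initial weights for the tabular Gibbs actor and a constant $c_1$, with the following property. For every admissible $\beta_t$ there is a critic with $\|\hat V_t-V^{\pi_t}\|_\infty\le1+\zeta$ for all $t$ such that, with probability at least $1-c_1\sum_t\beta_t^2$, the critic is regular and*
$$L\ \ge\ \sum_{j=1}^k(2\bar\gamma)^j-\zeta .$$

(Proof in Appendix A.3.)

Here $\epsilon_0\le\bar\gamma(1+\zeta)$. Letting $k\to\infty$ and $\zeta\to0$ shows that the constant in (a) cannot be lowered. At $\bar\gamma=1/2$, the best constant grows at least linearly in $|\mathcal S|$. For fixed $\bar\gamma>1/2$, over four-action problems with $d_{\min}\ge|\mathcal S|^{-2}$, the two theorems show that it is $2^{\Theta(|\mathcal S|)}$.

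## 3. Convergence Analysis

We now couple the actor (3) with the critic (2). Let $\mathcal K(s)$ be the convex hull of the rows $K_\pi(s,\cdot)$ over all policies. Let
$$\mathcal M=\{X^\top D(I-K)X:\ K(s,\cdot)\in\mathcal K(s)\text{ for all }s\}.$$
This set is compact and convex, and it contains every $A_\pi$. Our assumptions on the policy, the features and the step-sizes are as follows.

- **(A1)** Each $\pi_u(a|s)$ is positive and differentiable in $u$, with bounded gradient.
- **(P1)** $X$ has full column rank.
- **(P2)** Every $A\in\mathcal M$ is nonsingular.
- **(S1)** The sequences $\alpha_t$ and $\beta_t$ are admissible.
- **(S2)** $\eta>0$, and $\eta C+(A+A^\top)/2$ is positive definite for every $A\in\mathcal M$.

**Remark 1:** For $\lambda=0$, $\mathcal M$ is exactly the set of matrices $A_\pi$. Then (P2) and (S2) are the conditions of the same names in Degris et al., imposed for each target policy. Condition (S2) always holds for large $\eta$. Condition (P2) holds for tabular features and for state aggregation, since $C^{-1}X^\top DKX$ is then nonnegative with row sums at most $\bar\gamma$.

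**Remark 2:** As $\lambda\to1$, the set $\mathcal M$ shrinks to $\{C\}$. For any $\eta>0$ and all $\lambda$ near one, (P1) therefore implies (P2) and (S2).

Define the approximation error and the step-size ratio by
$$\epsilon_{\rm app}=\max_\pi\|Xv_\pi-V^\pi\|_\infty,\qquad \vartheta=\limsup_t\beta_t/\alpha_t\in[0,\infty].$$
The two-timescale setting is $\vartheta=0$.

**Theorem 3 (Convergence of Off-PAC).** *Let $\lambda\in[0,1]$, and assume (A1), (P1)–(P2) and (S1)–(S2). With probability one,*
$$\limsup_{t\to\infty}\big(\|w_t\|+\|X(v_t-v_{\pi_t})\|_\infty\big)\le c_0\min\{1,\vartheta\}. \tag{4}$$
*The constant $c_0$ is nonrandom, does not depend on $\alpha_t$, $\beta_t$ or the initial weights, and stays bounded as $\lambda\to1$.*

*For a tabular Gibbs actor, with $\Lambda$ as in Theorem 1, we also have with probability one*
$$L\le\Lambda\bar\epsilon,\qquad\text{where}\quad \bar\epsilon=\frac{\bar\gamma(1-\lambda)}{1-\lambda\bar\gamma}\big(\epsilon_{\rm app}+c_0\min\{1,\vartheta\}\big).$$
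*If $(2+\bar\gamma\Lambda)\bar\epsilon<\Delta_{\min}$, then $V^{\pi_t}\to V^*$ with probability one. In particular, this happens in two cases:*

1. *For any $\lambda$, if the features represent every $V^\pi$ and $\vartheta$ is small enough.*
2. *For any features satisfying (P1), any $\eta>0$ and any admissible step-sizes, if $\lambda\ge\lambda_0$. Here $\lambda_0<1$ depends only on the MDP, $b$, $X$ and $\eta$.*

**Proof sketch** (full proof in Appendix A.4). A two-timescale argument needs the policy to move slowly, but the policy moves slowly only if the critic is bounded. We avoid this circle by proving that the critic is bounded under *every* adapted sequence of policies. Its averaged dynamics always have a matrix in $\mathcal M$, and (S2) supplies a quadratic Lyapunov function common to all of them. The same estimate, applied to $v_t-v_{\pi_t}$, gives (4). The critic is then regular, and Theorem 1 applies.

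## 4. An Example of Error Amplification

This section describes the MDP of Theorem 2. Fix a small $\iota>0$, put $\gamma'=(1-\iota)\bar\gamma$, and define
$$L_0=0,\qquad R_j=\gamma'(L_{j-1}+2)-\iota,\qquad L_j=\gamma'L_{j-1}+R_j .$$
Then $L_j=2\gamma'(L_{j-1}+1)-\iota$, so $L_k\to\sum_{j=1}^k(2\bar\gamma)^j$ as $\iota\to0$.

There are two states, $s_j^+$ and $s_j^-$, at each level $j=0,\dots,k$. Those with $j\ge1$ are *core* states. Each pair of a core state and an action has its own *probe* state, to which it leads with probability $\iota$. Otherwise the transition is to the level below:

- Actions 1 and 2 lead to $s^+_{j-1}$. They always pay $R_j$.
- Actions 3 and 4 lead to $s^-_{j-1}$. They always pay $0$.

All other rewards are zero. The probes and the two states of level 0 lead to a terminal state $o$, which leads to a uniformly random state. We set $\gamma(o)=0$ and $\gamma=\bar\gamma$ elsewhere. The chain returns to $o$ within $k+2$ steps, so $d_{\min}\ge|\mathcal S|^{-2}$.

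Let $W_j=V^\pi(s_j^+)-V^\pi(s_j^-)$, and let $p_j^\pm$ be the probability of the pair $\{1,2\}$ in $s_j^\pm$. The two states of a level have the same action values. Hence $W_0=0$ and
$$W_j=(p_j^+-p_j^-)(\gamma'W_{j-1}+R_j),\qquad \|V^*-V^\pi\|_\infty\ge|W_k|. \tag{5}$$

The duplicated actions drive the example. A slight error favoring one copy of an action over the other makes the Gibbs normalizer large, which nearly stops learning between the two pairs. Reversing the error restarts it. A state can thus adopt a pair while that pair looks best, and keep it after it has become much worse. Each level then multiplies the swing of $W_j$ by about $2\bar\gamma$.

## 5. Discussion

Keeping a stale action while values move recalls the counterexamples of Williams and Baird (1993) for asynchronous policy iteration. There, an adversary chooses the order of updates. Here, every state is updated at a fixed positive frequency, and the Gibbs parameterization creates the asynchrony. The effect also differs from the exponentially long transients of Li et al. (2023). Those occur with exact gradients and eventually end, whereas the loss in Theorem 2 recurs forever.

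The results have limits. Our statements about the policy concern tabular actors, as does the corrected theory of Degris et al. When the bias is large, we bound the loss but do not claim that the policy converges. We also assume monotone step-sizes and $\bar\gamma<1$.

Theorem 2 uses the worst-case error model of approximate policy iteration, so its critic is not GTD($\lambda$). We do not know whether fixed linear features can produce the same amplification. The case of three actions with $\bar\gamma\ge1/2$ also remains open.

## 6. Conclusion

We bounded the last-iterate loss of unprojected Off-PAC for every $\lambda$, with Markov data and an inexact critic. Traces with $\lambda$ near one give exact optimality whatever the critic's features. The actor tolerates critic error uniformly over all problems if and only if the discount is below one half.

## A. Appendix

### A.1 Forward/Backward View Analysis

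We follow the averaging approach of Kushner and Yin (2003). Uniform integrability of traces is central to Yu's (2017) analysis of a fixed policy. We need a pathwise version in which $\pi_t$ is any $\mathcal F_t$-measurable policy. Constants in $O(\cdot)$ may depend on the sample path, except in bounds on probabilities and expectations.

Define
$$m_t=\lambda\gamma_{t+1}\rho_t,\qquad Y_0=1,\qquad Y_{t+1}=1+m_tY_t .$$
Then $Y_t=\sum_{k=0}^tm_k\cdots m_{t-1}$ and $1\le Y_{t+1}\le(1+1/b_{\min})Y_t$. Since $x_t$ and $\rho_t\psi_t$ are bounded, both traces are at most a nonrandom constant times $Y_t$.

Fix an admissible sequence $\omega_t$ with exponent $p$. Divide time into consecutive blocks $I_i=[t_i,t_i+N_i)$, where $t_0=0$, $N_0=1$ and $N_i=\min\{2N_{i-1},\lceil1/\omega_{t_i}\rceil\}$. The $N_i$ are nondecreasing, and
$$N_i\omega_{t_i}\le1+\omega_0,\qquad N_i\omega_{t_i}\le2\sum_{t\in I_{i-1}}\omega_t,\qquad\sum_iN_i^{1-p}<\infty. \tag{6}$$
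For the last claim, the two cases in the minimum give $N_i^{1-p}\le2^{1-p}N_{i-1}^{1-p}+2\sum_{t\in I_{i-1}}\omega_t^p$. Sum this over $i$.

**Lemma 4.** *Almost surely,*
$$\lim_{R\to\infty}\limsup_{i\to\infty}\frac1{N_i}\sum_{t\in I_i}Y_t\mathbf 1\{Y_t>R\}=0.$$
*Hence $\sum_{I_i}Y_t=O(N_i)$, $\max_{I_i}Y_t=o(N_i)$, $\sum_{I_i}\omega_tY_t=O(1)$ and $\omega_tY_t\to0$.*

*Proof.* By (1), there are $p'>p$ and $\varrho\in(0,1)$ with
$$\mathbb E[m_t^{p'}|\mathcal F_t]\le(\lambda\bar\gamma)^{p'}b_{\min}^{1-p'}\le\varrho^{p'}.$$
Given $\mathcal F_k$, the product $m_k\cdots m_{t-1}$ therefore has $L^{p'}$ norm at most $\varrho^{t-k}$. In particular, $\|Y_t\|_{p'}\le1/(1-\varrho)$.

Write $N=N_i$ and $\theta=(p-1)/(p'-1)<1$. The mean of $N^{-1}\sum_{I_i}Y_t\mathbf 1\{Y_t>N^\theta\}$ is $O(N^{1-p})$. By (6), this quantity tends to zero almost surely.

For the remaining terms, choose $q\in(1,p)$ with $q\theta<1$, and let $\ell=\lceil\log^2N\rceil$. For large $i$ and $t\in I_i$, put $Y'_t=\sum_{k=t-\ell}^tm_k\cdots m_{t-1}$. Markov's inequality gives
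$$\Pr\big(\max_{I_i}(Y_t-Y_t')>1\big)=O(N\varrho^\ell).$$
The variable $f_t=\min\{Y'_t,N^\theta\}^q$ is $\mathcal F_t$-measurable, and $\mathbb E[f_t|\mathcal F_{t-\ell}]\le c:=(1-\varrho)^{-q}$. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E[\exp(f_tN^{-q\theta})\,|\,\mathcal F_{t-\ell}]\le\exp(2cN^{-q\theta}).$$
Each residue class modulo $\ell$ has at most $n=\lceil N/\ell\rceil$ elements in $I_i$. The sum of $f_t$ over one class thus exceeds $3cn$ with probability at most $\exp(-cnN^{-q\theta})$.

Even after a union bound over the classes, these probabilities decay faster than any power of $N$. By (6) and the Borel–Cantelli lemma, $\sum_{I_i}\min\{Y_t,N^\theta\}^q=O(N)$. It follows that $\sum_{I_i}Y_t\mathbf 1\{R<Y_t\le N^\theta\}\le R^{1-q}O(N)$. ∎

Call a sequence $\xi_t$ *negligible* if $\max_J|\sum_{t\in J}\xi_t|=o(N_i)$, where $J$ ranges over the subintervals of $I_i$.

**Lemma 5.** *Each statement holds almost surely on the event where its pathwise hypotheses hold.*

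- **(N1)** *A sequence that is $o(Y_t)$ is negligible. So is $c_t-c_{t+1}$ if $c_t=O(Y_t)$.*
- **(N2)** *Let $\xi_t$ be $\mathcal F_{t+1}$-measurable, with $\mathbb E[\xi_t|\mathcal F_t]=0$ and $|\xi_t|\le\bar\xi_t$ for an $\mathcal F_t$-measurable $\bar\xi_t$. If $\bar\xi_t=O(Y_t)$, then $\xi_t$ is negligible.*
- **(N3)** *If $\xi_t$ is negligible, $q_t$ is bounded and $q_{t+1}-q_t=O(\omega_tY_t)$, then $q_t\xi_t$ is negligible.*
- **(N4)** *If $q_t$ is adapted and bounded, and $q_{t+1}-q_t\to0$, then $(\mathbf 1\{s_t=s\}-d(s))q_t$ is negligible.*
- **(N5)** *Let $\xi_t$ be negligible, and let $Z_t>0$ satisfy $\log(Z_{t+1}/Z_t)=O(\omega_tY_t)$. As $i\to\infty$, uniformly in $k\in I_i$ and $n>k$,*
$$\sum_{t=k}^{n-1}\frac{\omega_t}{Z_t}\xi_t=o\Big(\sum_{t=t_{i-1}}^{n-1}\frac{\omega_t}{Z_t}\Big).$$
*For $Z_t\equiv1$, the right side is $o(1+\sum_{t=k}^{n-1}\omega_t)$.*

*Proof.* (N1) follows from Lemma 4.

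For (N2), fix an integer $R$. Azuma's inequality, a union bound over subintervals and (6) show that $\xi_t\mathbf 1\{\bar\xi_t\le R\}$ is negligible. Lemma 4 controls the remainder as $R\to\infty$.

For (N3), sum by parts. The variation of $q_t$ over a block is $O(1)$.

For (N4), irreducibility gives a function $h$ with $h-P_bh=\mathbf 1_s-d(s)$. The sequence in question equals
$$\big(h(s_{t+1})-P_bh(s_t)\big)q_t+\big(h(s_t)q_t-h(s_{t+1})q_{t+1}\big)+h(s_{t+1})(q_{t+1}-q_t). \tag{7}$$
Apply (N1) and (N2).

For (N5), $Z_t$ changes by a bounded factor over two adjacent blocks. On $I_j$, the supremum and the variation of $\omega_t/Z_t$ are $O(\omega_{t_j}/Z_{t_j})$. Summation by parts bounds the contribution of $I_j$ by $o(N_j\omega_{t_j}/Z_{t_j})$. By (6), this is $o(\sum_{I_{j-1}}\omega_t/Z_t)$. Sum over the blocks that meet $[k,n)$. ∎

**Lemma 6 (Forward and backward views).** *Let $c_t,G_t$ be $\mathcal F_t$-measurable scalars. Let $\phi_t,f_t,G_t'$ be $\mathcal F_{t+1}$-measurable scalars, bounded in absolute value by an $\mathcal F_t$-measurable $\bar f_t$. Put $e_t=\phi_t+\rho_tc_t$ and $g_t=f_t+\lambda\gamma_{t+1}G'_t$, and suppose that $G_t=\mathbb E[\rho_tg_t|\mathcal F_t]$. Then*
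$$e_tf_t-\mathbb E[\phi_tg_t|\mathcal F_t]$$
*is almost surely negligible on the event that $\bar f_t=O(1)$, $c_t=O(Y_t)$ and $c_{t+1}G_{t+1}-\lambda\gamma_{t+1}e_tG'_t=o(Y_t)$.*

*Proof.* Apply (N1) and (N2) to the identity
$$e_tf_t=\phi_tg_t+c_t(\rho_tg_t-G_t)+(c_tG_t-c_{t+1}G_{t+1})+(c_{t+1}G_{t+1}-\lambda\gamma_{t+1}e_tG'_t).\qquad∎$$

### A.2 Proof of Theorem 1

Take $\omega_t=\beta_t$, and work on the event that the critic is regular. Write $V_t=V^{\pi_t}$, $Q_t=Q^{\pi_t}$ and $\Delta u_t=u_{t+1}-u_t$. Since $\delta_t$ is bounded, $\Delta u_t=O(\beta_tY_t)\to0$.

**Step 1: the mean update.** Define
$$G^{(t)}=(I-\lambda P_{\pi_t}\Gamma)^{-1}(r_{\pi_t}+P_{\pi_t}\Gamma\hat V_t-\hat V_t),$$
$$\hat Q_t(s,a)=\sum_{s'}P(s'|s,a)\big[\mathcal R(s,a,s')+\gamma(s')(\hat V_t+\lambda G^{(t)})(s')\big].$$
Substituting $r_{\pi_t}=(I-P_{\pi_t}\Gamma)V_t$ gives
$$\hat V_t+\lambda G^{(t)}-V_t=(1-\lambda)(I-\lambda P_{\pi_t}\Gamma)^{-1}(\hat V_t-V_t).$$
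Therefore
$$\limsup_t\|\hat Q_t-Q_t\|_\infty\le\epsilon_\lambda. \tag{8}$$
Denote the true and estimated advantages by
$$U_t(s,a)=Q_t(s,a)-V_t(s),\qquad \hat U_t(s,a)=\hat Q_t(s,a)-\sum_{a'}\pi_t(a'|s)\hat Q_t(s,a').$$
We claim that
$$\Delta u_t(s,a)=\beta_t\,\pi_t(a|s)\big[d(s)\hat U_t(s,a)+\xi_t(s,a)\big], \tag{9}$$
where $\xi_t$ is negligible and $O(Y_t)$. The noise thus carries the factor $\pi_t(a|s)$, however small that probability becomes.

Fix $(s,a)$. We have $e^u_t(s,a)/\pi_t(a|s)=\phi_t+\rho_tc_t$, where
$$\phi_t=\mathbf 1\{s_t=s\}\frac{\mathbf 1\{a_t=a\}-\pi_t(a_t|s)}{b(a_t|s)},\qquad c_t=\frac{\lambda\gamma_te^u_{t-1}(s,a)}{\pi_t(a|s)}.$$
To see that $c_t=O(Y_t)$, let $\nu_t=b_{\min}|c_t|/Y_t$. Since $|\phi_t|\le1/b_{\min}$ and $m_tY_t=Y_{t+1}-1$,
$$\nu_{t+1}\le e^{2\|\Delta u_t\|_\infty}\big[Y_{t+1}^{-1}+(1-Y_{t+1}^{-1})\nu_t\big].$$
The sum of $\|\Delta u_t\|_\infty$ over a block is $O(1)$. By induction, for $t_i\le t\le t_{i+1}$,
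$$\nu_t\le O(1)\Big[1+\nu_{t_i}\prod_{k=t_i+1}^t(1-Y_k^{-1})\Big].$$
Over a whole block, the product is at most $\exp(-N_i^2/\sum_kY_k)$ by the Cauchy–Schwarz inequality. This tends to zero by Lemma 4. Thus $\nu_{t_{i+1}}\le O(1)+o(1)\nu_{t_i}$, and $\nu_t$ is bounded.

Apply Lemma 6 with $f_t=\delta_t$, $G_t=G^{(t)}(s_t)$ and $G'_t=G^{(t)}(s_{t+1})$. Its last condition holds because $\pi_{t+1}(a|s)/\pi_t(a|s)\to1$ and $G^{(t+1)}-G^{(t)}\to0$. Summing over $a_t$ gives $\mathbb E[\phi_tg_t|\mathcal F_t]=\mathbf 1\{s_t=s\}\hat U_t(s,a)$. Now (N4) proves (9).

**Step 2: each state has its own clock.** Fix $s$, and put
$$y_t(a)=e^{-u_t(s,a)},\qquad Z_t=\sum_ae^{u_t(s,a)},\qquad\tau_n=\sum_{t<n}\beta_t/Z_t.$$
The coordinates of $\psi_t$ at $s$ sum to zero, so $\prod_ay_t(a)$ is constant. In particular, $Z_t$ is bounded away from zero. Also $y_t(a)\pi_t(a|s)=1/Z_t$. Jia and Ouyang (2026) use these identities to bound regret in bandits.

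By (9) and (N1), there is a negligible $\xi'_t$ such that
$$y_{t+1}(a)-y_t(a)=-\frac{\beta_t}{Z_t}\big[d(s)\hat U_t(s,a)+\xi'_t\big].$$
Suppose that $\tau_n$ were bounded. By (N5), every $y_t(a)$ would be bounded. Their product is constant, so they would also be bounded away from zero. Then $Z_t$ would be bounded, contradicting $\sum_t\beta_t=\infty$. Hence $\tau_n\to\infty$, and (N5) gives
$$y_n(a)=-d(s)\sum_{t<n}\frac{\beta_t}{Z_t}\hat U_t(s,a)+o(\tau_n). \tag{10}$$
Since $y_n(a)>0$, we must have $\liminf_t\hat U_t(s,a)\le0$. By (8),
$$\liminf_tU_t(s,a)\le2\epsilon_\lambda. \tag{11}$$

Next let $a^*$ be optimal at $s$, and suppose that $\operatorname{gap}(s,a)>\bar\gamma L+2\epsilon_\lambda$. By (8), $\limsup_t[\hat Q_t(s,a)-\hat Q_t(s,a^*)]<0$. Subtracting two copies of (10) gives $y_n(a)-y_n(a^*)\to\infty$. Therefore
$$\operatorname{gap}(s,a)>\bar\gamma L+2\epsilon_\lambda\quad\Longrightarrow\quad\pi_t(a|s)\to0. \tag{12}$$

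**Step 3: part (a) and exact optimality.** The Bellman equations give
$$\|V^*-V_t\|_\infty\le\frac1{1-\bar\gamma}\max_s\sum_a\pi_t(a|s)\operatorname{gap}(s,a). \tag{13}$$
With (12), this yields $(1-\bar\gamma)L\le\bar\gamma L+2\epsilon_\lambda$, which is (a).

If $L\le\Lambda\epsilon_\lambda$ and $(2+\bar\gamma\Lambda)\epsilon_\lambda<\Delta_{\min}$, then (12) eliminates every suboptimal action. So $L=0$ by (13).

**Step 4: part (b).** We show that, with two actions, all states have vanishing regret on the common clock $B_n=\sum_{t<n}\beta_t$. Passing from regret in each state to values is an idea of Even-Dar et al. (2009).

Fix $s$. Let $p_t=\pi_t(1|s)$, $\theta_t=u_t(s,1)-u_t(s,2)$ and $\chi_t=\theta_t+\sinh\theta_t$. Then $d\chi/d\theta=1/(2p(1-p))$ and $\Delta u_t(s,1)=-\Delta u_t(s,2)$. Hence
$$\chi_{t+1}-\chi_t=(1+o(1))\Big[\frac{\Delta u_t(s,1)}{p_t}-\frac{\Delta u_t(s,2)}{1-p_t}\Big]=\beta_t\big[d(s)E_t+\xi''_t\big],$$
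where $E_t=\hat Q_t(s,1)-\hat Q_t(s,2)$, and $\xi_t''$ is negligible and $O(Y_t)$. Write $\langle f\rangle_n=B_n^{-1}\sum_{t<n}\beta_tf_t$. By (N5),
$$\chi_n/B_n=d(s)\langle E\rangle_n+o(1). \tag{14}$$

As a function of $\chi$, the probability $p$ is Lipschitz and increases from 0 to 1. So $\Phi(\chi)=\int_0^\chi p$ equals $\max\{\chi,0\}+o(|\chi|)$ as $|\chi|\to\infty$. Taylor's formula with (N1), (N3) and (N5) gives
$$\Phi(\chi_n)/B_n=d(s)\langle pE\rangle_n+o(1).$$
Comparing with (14), $\langle pE\rangle_n=\max\{\langle E\rangle_n,0\}+o(1)$. Add $\langle\hat Q(s,2)\rangle_n$ to both sides and use (8):
$$\langle V(s)\rangle_n\ge\max_a\langle Q(s,a)\rangle_n-2\epsilon_\lambda-o(1)\ge V^*(s)-\bar\gamma\|V^*-\langle V\rangle_n\|_\infty-2\epsilon_\lambda-o(1).$$
Thus $\limsup_n\|V^*-\langle V\rangle_n\|_\infty\le2\epsilon_\lambda/(1-\bar\gamma)$.

Suppose an action, say action 1, has a gap exceeding
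$$2\epsilon_\lambda+\frac{2\bar\gamma\epsilon_\lambda}{1-\bar\gamma}=\frac{2\epsilon_\lambda}{1-\bar\gamma}.$$
Then $\limsup_n\langle E\rangle_n<0$, and (14) gives $p_n\to0$. Part (b) follows from (13).

**Step 5: part (c).** We bound the oscillation $\limsup-\liminf$ of $V_t$ by a quantitative form of the usual Lyapunov crossing argument (see Benaïm, 1999). Fix $\epsilon>\epsilon_\lambda$, and set
$$\sigma=3|\mathcal A|\,\epsilon\,\sqrt{\frac{|\mathcal S|}{d_{\min}(1-\bar\gamma)^3}}.$$
Let $l$ be the all-ones vector, or that vector plus one coordinate vector. Put $J_t=l^\top V_t$ and $\mu_t^\top=l^\top(I-P_{\pi_t}\Gamma)^{-1}$. Then $\mu_t(s)\ge1$ and $\sum_s\mu_t(s)\le2|\mathcal S|/(1-\bar\gamma)$.

The function $u\mapsto l^\top V^{\pi_u}$ has a bounded Hessian. Its partial derivatives at $u_t$ are $\mu_t(s)\pi_t(a|s)U_t(s,a)$. By (9), (N1) and (N3), the quotient $(J_{t+1}-J_t)/\beta_t$ differs by a negligible sequence from
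$$h_t=\sum_{s,a}\mu_t(s)d(s)\pi_t(a|s)^2U_t(s,a)\hat U_t(s,a).$$
Eventually $|\hat U_t-U_t|\le2\epsilon$, so $U_t\hat U_t\ge U_t^2/2-2\epsilon^2$. Hence
$$h_t\ge\frac{d_{\min}}2\max_{s,a}\big(\pi_t(a|s)U_t(s,a)\big)^2-\frac{4|\mathcal S|\epsilon^2}{1-\bar\gamma}.$$

Let $\mathcal U$ be the union, over deterministic policies $\pi'$, of the closed intervals with center $l^\top V^{\pi'}$ and radius $\|l\|_1\sigma$. Suppose $J_t\notin\mathcal U$, and let $\pi'$ take a most probable action of $\pi_t$ in each state. Then
$$\sigma<\|V^{\pi'}-V_t\|_\infty\le\frac{\max_s|U_t(s,\pi'(s))|}{1-\bar\gamma}\le\frac{|\mathcal A|}{1-\bar\gamma}\max_{s,a}\pi_t(a|s)|U_t(s,a)|.$$
So $h_t\ge|\mathcal S|\epsilon^2/(2(1-\bar\gamma))>0$ at all late times with $J_t\notin\mathcal U$. By (N5), $J_t$ can fall by only $o(1)$ during a late stretch of time spent outside $\mathcal U$.

If the interval $(\liminf J_t,\limsup J_t)$ were not contained in $\mathcal U$, it would contain a closed interval of positive length disjoint from $\mathcal U$. The sequence $J_t$, whose increments vanish, would cross that interval downward infinitely often. This is impossible. The oscillation of $J_t$ is therefore at most the length of $\mathcal U$, which is at most $2|\mathcal A|^{|\mathcal S|}\|l\|_1\sigma$.

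Each $V_t(s)$ is a difference of two such sequences, so its oscillation is at most $6|\mathcal S||\mathcal A|^{|\mathcal S|}\sigma$. The oscillation of $U_t(s,a)$ is at most twice this. By (11),
$$L\le\frac{\max_{s,a}\limsup_tU_t(s,a)}{1-\bar\gamma}\le\frac{2\epsilon+12|\mathcal S||\mathcal A|^{|\mathcal S|}\sigma}{1-\bar\gamma}.$$
Letting $\epsilon\downarrow\epsilon_\lambda$ proves (c). ∎

### A.3 Proof of Theorem 2

Use the MDP of Section 4. Only the weights at core states affect values, so $u$ now denotes those weights, with $\sum_au(s,a)=0$. For a critic $\hat V=V^{\pi_u}+F$, the mean update is
$$\dot u(s,a)=d(s)\pi_u(a|s)\hat U(s,a),\qquad\text{which we write as}\quad\dot u=f(u)+M(u)F. \tag{15}$$
The entries of $F$ at the probes shift the values $\hat Q(s,a)$ independently, each with coefficient $\iota\bar\gamma$. So $M(u)$ maps onto the space of weights with zero sum in each state, and has a smooth right inverse $M^+(u)$.

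We first construct a periodic solution of (15) with $\|F\|_\infty\le1$. To do so, multiply the right side by a large $\kappa$, which only rescales time. In Steps 1 and 2, $t$ is continuous time and asymptotic notation refers to $\kappa\to\infty$.

**Step 1: sampling and holding in one state.** Fix a core state $s$. Write $\kappa_s=\kappa d(s)$, $y_a=e^{-u(s,a)}$ and $Z=\sum_a1/y_a$, so that $y_1y_2y_3y_4=1$. The differences $h=y_3-y_1$ and $g=y_2-y_1$ satisfy
$$\dot h=\kappa_s(\hat Q_1-\hat Q_3)/Z,\qquad\dot g=\kappa_s(\hat Q_1-\hat Q_2)/Z .$$
The values $\hat Q_a$ depend only on $F$ and on lower levels, and are bounded uniformly in $\kappa$. Define
$$\chi=\frac2{\kappa_s}\int_0^h\sqrt{z^2+4}\,dz .$$
Call the state *balanced* if $y_1=y_2$ and $y_3=y_4$. The weights of a balanced state are determined by $\chi$.

*Sampling.* If the state is balanced and $\hat Q$ is equal within each pair, it stays balanced. Then $y_1y_3=1$ and $Z=2\sqrt{h^2+4}$, so
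$$\dot\chi=\hat Q_1-\hat Q_3. \tag{16}$$

*Holding.* Suppose the state is balanced with $\chi=c$, for a fixed $c>0$. We claim that the probes can keep $\chi=c+o(1)$ for any fixed duration $T$ and leave the state balanced at the end. During this time the pair $\{1,2\}$ has probability $1-o(1)$.

Keep $\hat Q_3=\hat Q_4$. Using the probe of action 2, set $\hat Q_1-\hat Q_2=\iota\bar\gamma$ up to a switching time, and $-\iota\bar\gamma$ afterward. The final value of $g$ is continuous in the switching time. It is negative for the earliest choice and positive for the latest, so some choice makes it zero.

In the clock $d\tau=\kappa_s\,dt/Z$, the variable $g$ then rises from zero at rate $\iota\bar\gamma$ for some duration $\sigma$, and falls for the same duration. In this clock $h$ moves at bounded speed, starting from $(1+o(1))\sqrt{\kappa_sc}$. While $g,h\ge0$,
$$Z\ge1/y_1=y_2y_3y_4\ge gh^2 .$$
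Fix $\sigma_0$ with $\iota\bar\gamma c\,\sigma_0^2/2>T$. If $\sigma\ge\sigma_0$, the first $\sigma_0$ units of $\tau$ would take real time at least
$$\frac1{\kappa_s}\int_0^{\sigma_0}gh^2\,d\tau=(1+o(1))\,\iota\bar\gamma c\,\sigma_0^2/2>T.$$
So $\sigma<\sigma_0$ for large $\kappa$. Hence $h$ changes by $O(1)$, and $\chi$ by $O(\kappa^{-1/2})$. Since $y_1$ is the smallest coordinate, $y_1\le1$, and the pair $\{3,4\}$ has probability at most $2y_1/y_3\le2/h=o(1)$. This proves the claim. The case $\chi=-c$ is symmetric.

**Step 2: a periodic solution.** Let $T_j=2\cdot4^j$. We construct, by induction on $j$ and for all large $\kappa$, a $T_j$-periodic solution on levels up to $j$. Each period will contain two unit intervals with disjoint interiors, a *plus slot* and a *minus slot*. They do not depend on $\kappa$, and on them, uniformly,
$$W_j=L_j+o(1)\qquad\text{and}\qquad W_j=-L_j+o(1),$$
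respectively. For $j=0$, take $[0,1]$ and $[1,2]$.

Given level $j-1$, write $T=T_{j-1}$. Set $(F(s^+_{j-1}),F(s^-_{j-1}))$ to $(1,-1)$ on its plus slots, $(-1,1)$ on its minus slots, and zero otherwise. This choice affects only level $j$. At both states of that level, before any probe is used, $\hat Q_1-\hat Q_3$ tends to
$$E_+=2\gamma'(L_{j-1}+2)-\iota>0\ \text{ on plus slots},\qquad E_-=-\iota<0\ \text{ on minus slots}.$$
Choose an interval $J_+$ inside the plus slot in $[0,T]$, and an interval $J_-$ inside the minus slot in $[2T,3T]$, with $E_+|J_+|=|E_-||J_-|=:2c>0$.

Start $s_j^+$ balanced, with $\chi=c$, at the end of $J_+$. Hold until $J_-$ begins, and sample during $J_-$. By (16), the sample ends at $\chi=-c+o(1)$. Adding a constant $o(1)$ to $\hat Q_1$ and $\hat Q_2$ through their probes makes it end at exactly $-c$. Hold until $J_++4T$, and sample there in the same way to end at exactly $c$. The resulting solution has period $4T$.

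Treat $s_j^-$ in the same way, with a delay of $2T$. Then $p_j^+-p_j^-$ tends to $1$ on $[T,2T]$ and to $-1$ on $[3T,4T]$. By (5), the plus slots of level $j-1$ in these two intervals serve as the plus and minus slots of level $j$. This completes the induction. Entries of $F$ not specified above are zero.

Now fix $\iota$ small and then $\kappa$ large, and undo the rescaling of time. We obtain a Lipschitz periodic solution $u^\circ$ of (15), with a periodic input $\|F^\circ\|_\infty\le1$. On an interval in every period, it satisfies $W_k>\sum_{j=1}^k(2\bar\gamma)^j-\zeta/2$.

**Step 3: the stochastic actor follows this solution.** Convolve $u^\circ$ and $F^\circ$ with a narrow smooth probability kernel, obtaining $\tilde u$ and $\tilde F$. Then $\|\tilde F\|_\infty\le1$. As the kernel narrows, both $\tilde u-u^\circ$ and $\dot{\tilde u}-f(\tilde u)-M(\tilde u)\tilde F$ tend to zero uniformly. Define
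$$F(\tau,u)=\tilde F(\tau)+M^+(u)\big[\dot{\tilde u}(\tau)-(u-\tilde u(\tau))-f(u)-M(u)\tilde F(\tau)\big].$$
With this input, the right side of (15) is $\dot{\tilde u}-(u-\tilde u)$.

Choose the kernel and a radius $r>0$ small enough that two properties hold in the tube $\|u-\tilde u(\tau)\|\le r$. First, $\|F\|_\infty\le1+\zeta$. Second, $W_k$ is within $\zeta/2$ of its value at $u^\circ(\tau)$. Clip the entries of $F$ to $[-1-\zeta,1+\zeta]$, which changes nothing in the tube. Take
$$u_0=\tilde u(0),\qquad \hat V_t=V^{\pi_t}+F(B_t,u_t),\qquad B_t=\sum_{i<t}\beta_i.$$

Let $S=\sum_t\beta_t^2$. By enlarging $c_1$, we may assume that $S$ is small. Until the actor leaves the tube, $z_t=u_t-\tilde u(B_t)$ satisfies
$$z_{t+1}=(1-\beta_t)z_t+n_t,\qquad n_t=\beta_t\xi_t+\beta_t\sum_s(\mathbf 1\{s_t=s\}-d(s))q_t(s)+O(\beta_t^2).$$
Here $\xi_t$ is a bounded martingale difference, and $q_t(s)$ is the conditional mean of $\delta_te^u_t$ given $s_t=s$. The latter is bounded, with increments $O(\beta_t)$. All these constants are nonrandom and independent of the step-sizes.

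By (7) and summation by parts, the partial sums of $n_t$, stopped at exit, consist of a martingale with variance $O(S)$ and a remainder $O(\beta_0+S)$. Another summation by parts gives $\|z_t\|\le2\max_{j\le t}\|\sum_{i<j}n_i\|$. Since $\beta_0\le\sqrt S$, Doob's inequality bounds the probability of ever leaving the tube by $c_1S$.

If the actor stays in the tube, the critic is regular. Since $B_t\to\infty$ with vanishing increments, $B_t$ visits the intervals found in Step 2 infinitely often. The second relation in (5) then gives the stated bound on $L$. ∎

### A.4 Proof of Theorem 3

Take $\omega_t=\alpha_t$. Define
$$\hat A_t=e^v_t(x_t-\gamma_{t+1}x_{t+1})^\top,\qquad\hat B_t=(1-\lambda)\gamma_{t+1}e^v_tx_{t+1}^\top .$$
With $z_t=(w_t,v_t)$ and $q_t=r_{t+1}(\eta e^v_t,e^v_t)$, the critic (2) is
$$z_{t+1}=z_t+\alpha_t(H_tz_t+q_t),\qquad H_t=\begin{pmatrix}-\eta x_tx_t^\top&-\eta\hat A_t\\-\hat B_t^\top&-\hat A_t\end{pmatrix}. \tag{17}$$

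**Step 1: averaged coefficients for arbitrary policies.** Define the row vector
$$K_t=\mathbb E\Big[\sum_{j\ge t}m_t\cdots m_{j-1}\,\rho_j(1-\lambda)\gamma_{j+1}\mathbf 1_{s_{j+1}}^\top\,\Big|\,\mathcal F_t\Big].$$
We claim that $K_t\in\mathcal K(s_t)$ almost surely. For $f\in\mathbb R^{\mathcal S}$, the vector $f^*=\max_\pi K_\pi f$ is the optimal value of the MDP with reward $(1-\lambda)\gamma(s')f(s')$ and discount $\lambda\gamma(s')$. Its Bellman inequality gives
$$f^*(s_t)\ge\mathbb E\big[\rho_t(1-\lambda)\gamma_{t+1}f(s_{t+1})+m_tf^*(s_{t+1})\,\big|\,\mathcal F_t\big].$$
Iterating, $K_tf\le f^*(s_t)$. Separation, applied to a countable dense set of $f$, proves the claim.

Apply Lemma 6 coordinatewise, with $\phi_t=\rho_tx_t$, $c_t=\lambda\gamma_te^v_{t-1}$ and $G'_t=G_{t+1}$, in two ways:

- Taking $f_t=(1-\lambda)\gamma_{t+1}x_{t+1}^\top$ and $G_t=K_tX$ shows that $\hat B_t-x_tK_tX$ is negligible.
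- Taking $f_t=(x_t-\lambda\gamma_{t+1}x_{t+1})^\top$ and $G_t=x_t^\top$ shows that $\hat A_t+\hat B_t-x_tx_t^\top$ is negligible.

Also $\mathbb E[Y_{t+1}|\mathcal F_t]\le1+\bar\gamma Y_t$. By (N1) and (N2),
$$Y_t\le\frac1{1-\bar\gamma}+\text{a negligible sequence}. \tag{18}$$

**Step 2: the limiting equations contract.** For measurable $A:[0,1]\to\mathcal M$, consider
$$\dot w=-\eta(Av+Cw),\qquad\dot v=-Av-(C-A)^\top w. \tag{19}$$
Use the norm $\|z\|_*^2=\|v-w/\eta\|^2+\|w\|^2/\eta$. The derivative of $v-w/\eta$ is $A^\top w$. Hence, by (S2),
$$\frac{d}{d\tau}\|z\|_*^2=-2w^\top(C+A/\eta)w\le0 .$$
If the norm is constant on $[0,1]$, then $w\equiv0$. This forces $Av=0$ almost everywhere, so $v\equiv0$ by (P2).

The set of functions $A(\cdot)$ is weakly compact in $L^2$, and solutions depend continuously on $A(\cdot)$ in that topology. So there is a nonrandom $\theta<1$ such that every solution satisfies $\|z(1)\|_*\le\theta\|z(0)\|_*$. As $\lambda\to1$, $\mathcal M$ shrinks to $\{C\}$. By Gronwall's inequality, the least such $\theta$ then tends to its value at $\lambda=1$, which is below one.

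**Step 3: a bound for any forcing.** Consider (17) with any forcing $q_t=q'_t+q''_t$. Suppose that $q''_t$ is negligible and $O(Y_t)$, and that $\bar q=\limsup_t\|q'_t\|_*/Y_t$ is finite. We claim that
$$\limsup_t\|z_t\|_*\le\frac{2\bar q}{(1-\theta)(1-\bar\gamma)}. \tag{20}$$

Give step $t$ the duration $\alpha_t$, and regard the coefficients from index $k$ onward as step functions on $[0,1]$. By Lemma 4 and (6), these functions are uniformly integrable as $k\to\infty$. By the Dunford–Pettis theorem, every sequence of starting indices tending to infinity has a subsequence along which they converge weakly in $L^1$.

The negligible terms have limit zero by (N5), and $\mathbf 1\{s_t=s\}$ has limit $d(s)$ by (N4). The pair $(\mathbf 1\{s_t=s\},\mathbf 1\{s_t=s\}K_t)$ lies in the compact convex set
$$\{(a,aK):0\le a\le1,\ K\in\mathcal K(s)\},$$
so its limit does too, almost everywhere. By Step 1, the limit of $H_t$ is therefore the coefficient matrix of (19) for some $A(\cdot)$ with values in $\mathcal M$. By (18) and weak lower semicontinuity, the limiting forcing satisfies $\int_0^1\|q\|_*\le\bar q/(1-\bar\gamma)$.

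Linearly interpolated solutions of (17) with bounded initial values are bounded, by Gronwall's inequality. They are equicontinuous, by uniform integrability. A further subsequence thus converges uniformly to a solution of (19) with the limiting forcing added.

Apply this once with no forcing and initial values of norm one, and once with initial value zero. Let $k^+$ be the first index at which the time elapsed since $k$ reaches one. By linearity and Step 2,
$$\|z_{k^+}\|_*\le(\theta+o(1))\|z_k\|_*+\frac{\bar q}{1-\bar\gamma}+o(1).$$
For indices between $k$ and $k^+$, the same bound holds with $1$ in place of $\theta$. Iteration proves (20).

**Step 4: boundedness and tracking.** Apply (20) to the critic itself, with $q''_t=0$. This bounds $\limsup_t\|z_t\|$ by a nonrandom constant, whatever the actor does. By (P2) and compactness, $v_\pi$ is bounded and Lipschitz in $\pi$. This proves (4) when $\vartheta\ge1$.

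Now let $\vartheta<1$. Eventually $\|\pi_{t+1}-\pi_t\|$ is at most a nonrandom constant times $\beta_tY_t$, which tends to zero. Let $\delta^*_t$ be the TD error computed with $v_{\pi_t}$. The vector $(w_t,v_t-v_{\pi_t})$ satisfies (17) with
$$q'_t=\Big(0,\ \frac{v_{\pi_t}-v_{\pi_{t+1}}}{\alpha_t}\Big),\qquad q''_t=\delta^*_t(\eta e^v_t,e^v_t).$$
Here $\bar q$ is at most a nonrandom constant times $\vartheta$.

To check that $q''_t$ is negligible, put
$$G^\pi=(I-\lambda P_\pi\Gamma)^{-1}(r_\pi+P_\pi\Gamma Xv_\pi-Xv_\pi).$$
Apply Lemma 6 with $f_t=\delta^*_t$, $G_t=G^{\pi_t}(s_t)$ and $G'_t=G^{\pi_t}(s_{t+1})$, and then apply (N4). It follows that $\delta^*_te^v_t-X^\top DG^{\pi_t}$ is negligible. By the definition of $v_\pi$, we have $X^\top DG^\pi=0$. So (20) proves (4).

None of the constants involves the step-size sequences or the initial weights. As $\lambda\to1$, the factor $1/(1-\theta)$ and the matrices $A_\pi^{-1}$ stay bounded. Hence so do $v_\pi$, its Lipschitz constant, $c_0$ and $\epsilon_{\rm app}$.

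**Step 5: the policy.** The critic is bounded and $v_{t+1}-v_t=O(\alpha_tY_t)\to0$, so it is almost surely regular. By (4), its bias is at most $\bar\epsilon$. Theorem 1 gives the bound on $L$ and the criterion for exact optimality.

In case 1, $\epsilon_{\rm app}=0$, so $\bar\epsilon\to0$ as $\vartheta\to0$. In case 2, Remark 2 supplies (P2) and (S2), and $\bar\epsilon=O(1-\lambda)$ uniformly in $\vartheta$. ∎
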